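# Bounds on Causal Emergence from Temporal Coarse-Graining in Linear Stochastic Iteration Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamical system can be coarse-grained in time as well as in space. For an invertible linear stochastic iteration system, one may optimize the coarse-graining for one step and iterate the macro dynamics $p$ times, or optimize it directly for the $p$-step transition. We ask how much more causal emergence the second procedure can yield, when the eliminated uncertainty is bounded and the macro dimension is prescribed on average. The gain is zero for normal parameter matrices. We show that for every $p\ge2$ it can be positive, even when complex strategies are allowed, so Berger's power inequality fails for the decomposable numerical radius. However, the gain per macro variable is at most $\ln(17/8)$ for complex strategies, and also for real strategies acting on two independent copies. For real strategies on a single copy it is at most $2\ln\ln p+O(1)$. These bounds are independent of the system and of both dimensions. The constant bound rests on a determinantal version of the Okubo–Ando similarity theorem. Whether the term $\ln\ln p$ is needed remains open.

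*Keywords:* Causal Emergence, Effective Information, Temporal Coarse-graining, Decomposable Numerical Radius, Power Inequality.

## 1 Introduction

Macroscopic descriptions of fluids, brains and economies use fewer variables than microscopic ones, and they also use longer time steps. The theory of causal emergence of Hoel, Albantakis and Tononi [1] compares such descriptions by their effective information. For discrete systems, it allows coarse-graining in both space and time.

Liu, Yuan and Zhang [2] developed the spatial theory for systems $x_{t+1}=Ax_t+\varepsilon_t$. A strategy $W$ gives the macro parameter matrix $WAW^\dagger$, and maximizing causal emergence reduces to maximizing $|\det(WAW^\dagger)|$. They express the maximum through the leading eigenvalues of $A$. Later work uses singular values instead [3], and treats the closure of the macro dynamics as a condition separate from emergence [4].

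According to the eigenvalue formula, nothing is gained by changing the time step, since the optimum for $A^p$ is the $p$-th power of the optimum for $A$. The formula holds for normal matrices, but not in general (Section 3.1). This leaves a question that, to our knowledge, has not been asked. **Can a longer time step reveal causal emergence that no iterated one-step macro model has, and how much?**

Over the complex numbers, the true maximum is the decomposable numerical radius studied by Andresen and Marcus [5]. For one macro variable it is the numerical radius $w(A)$, and Berger's inequality $w(A^p)\le w(A)^p$ [6] says that there is no gain. Okubo and Ando [7] proved further that a similarity of condition number at most $2$ reduces the norm of $A$ to at most $w(A)$. Recent work determines the real exponents for which Berger's inequality holds [8].

These results do not settle the case of $k$ macro variables. They can be applied to the $k$-th compound matrix, but its numerical radius can be $2^{k-1}$ times the decomposable one. The resulting bound on the gain grows linearly in $p$.

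This paper first proves a similarity theorem that controls products of singular values (Theorem 3.1). With the macro dimension prescribed on average, it bounds the gain by a constant for complex strategies and for two real copies (Theorem 3.2 and Corollary 3.1). A separate argument gives the doubly logarithmic bound for one real copy (Theorem 3.3). We then show that two macro variables already permit a positive gain (Theorem 3.4), and examine three simple systems.

## 2 Basic Notions and Problem Formulation

### 2.1 Linear stochastic iteration system

Let $x_{t+1}=Ax_t+\varepsilon_t$, where $A\in\mathbb R^{n\times n}$ is invertible and the $\varepsilon_t\sim\mathcal N(0,\Sigma)$ are independent, with $\Sigma>0$. Observed at every $p$-th step, this is a system of the same kind. Its parameter matrix is $A^p$ and its noise covariance is $\Sigma_p=\sum_{j=0}^{p-1}A^j\Sigma(A^j)^T$. We call $p$ the *lag*.

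### 2.2 Coarse-graining

**Definition 2.1** (Strategy and macro dynamics). A strategy of dimension $k$ over $\mathbb F\in\{\mathbb R,\mathbb C\}$ is a matrix $W\in\mathbb F^{k\times n}$ of rank $k$. Its macro dynamics at lag $p$ has parameter matrix $WA^pW^\dagger$ and noise covariance $W\Sigma_pW^*$. Here $W^\dagger$ is the Moore–Penrose inverse.

The real strategies are those of [2]. A complex strategy $W_1+iW_2$ represents the real strategy
$$\begin{pmatrix}W_1&-W_2\\W_2&W_1\end{pmatrix}\tag{2.1}$$
acting on two independent copies, whose parameter matrix is $A\oplus A$. The macro determinant of (2.1) is $|\det(WA^pW^\dagger)|^2$.

### 2.3 Matrix notation

For any square matrix $A$, order the eigenvalues $\lambda_i$ by decreasing modulus and the singular values $\sigma_i$ decreasingly. Write $|A|=(A^*A)^{1/2}$, and let $\|A\|=\sigma_1$. Define
$$r_k^{\mathbb F}(A)=\max_{X\in\mathbb F^{n\times k},\ X^*X=I}|\det X^*AX|,\qquad s_k(A)=\sigma_1\cdots\sigma_k,$$
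with $r_0^{\mathbb F}=s_0=1$, and
$$R^{\mathbb F}(A)=\max_{0\le k\le n}r_k^{\mathbb F}(A),\qquad S(A)=\max_{0\le k\le n}s_k(A)=\prod_i\max(1,\sigma_i).$$
We use standard facts from [9]. Both $s_k$ and $S$ are submultiplicative. For $Y,Y'\in\mathbb F^{n\times k}$,
$$|\det Y^*AY|\le r_k^{\mathbb F}(A)\det Y^*Y,\qquad |\det Y'^*AY|^2\le s_k(A)^2\det Y'^*Y'\,\det Y^*Y.\tag{2.2}$$
The numerical radius is $w=r_1^{\mathbb C}$. The eigenvalues of a compression $X^*AX$ lie in the numerical range of $A$, so $r_k^{\mathbb C}\le w^k$.

## 3 Causal emergence and temporal gain

### 3.1 Causal emergence at a given lag

We take the expression in [2, Theorem 3.1] as the definition of causal emergence. At lag $p$ it reads
$$\Delta\mathcal J=\underbrace{\ln\frac{|\det WA^pW^\dagger|^{1/k}}{|\det A^p|^{1/n}}}_{\text{degeneracy emergence}}+\underbrace{\ln\frac{(\det\Sigma_p)^{1/2n}}{(\det W\Sigma_pW^*)^{1/2k}}}_{\text{determinism emergence}}.$$
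The constraint of [2] on eliminated uncertainty requires the second term to be at most a given $\eta$.

Write $W=MX^*$ with $M$ invertible and $X^*X=I$. Then $WA^pW^\dagger$ is similar to $X^*A^pX$, and rescaling $M$ makes the second term equal to $\eta$. The maximum in dimension $k$ is therefore
$$\frac1k\ln r_k^{\mathbb F}(A^p)-\frac pn\ln|\det A|+\eta.\tag{3.1}$$

Lemma 3.1 of [2] bounds $|\det WAW^\dagger|$ by $|\lambda_1\cdots\lambda_k|$. This is valid if $A$ is normal, or if $WA=A_MW$ for some $A_M$. In general it fails: $A=\begin{pmatrix}1&2\\0&1\end{pmatrix}$ and $W=(1,1)$ give $WAW^\dagger=2$.

### 3.2 Temporal gain

Fixing the real dimension exactly creates a parity effect. A plane rotation through a right angle has $r_1^{\mathbb R}(A)=0$ and $r_1^{\mathbb R}(A^2)=1$, simply because an oscillation needs two variables. We remove this effect by fixing the dimension on average.

**Definition 3.1** (Average macro dimension). Let $\ln\bar r_k^{\mathbb F}(A)$ be the largest value of $\mathbb E\ln r_j^{\mathbb F}(A)$ over random dimensions $j\in\{0,\dots,n\}$ with mean $k$.

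Thus $\bar r_k$ is the least log-concave majorant of $r_k$. Since $r_j(\beta A)=\beta^jr_j(A)$ for $\beta>0$,
$$\bar r_k^{\mathbb F}(A)=\inf_{\beta>0}\beta^{-k}R^{\mathbb F}(\beta A).\tag{3.2}$$
The largest total effective information in dimension $j$ has the form $\ln r_j+j\ln\beta$, where $\beta$ is proportional to the intervention range. So $\bar r_k=r_k$ whenever $k$ is an optimal dimension for some intervention range.

Compressing a real matrix to the real invariant subspace of its eigenvalues outside the unit circle gives
$$\prod_i\max(1,|\lambda_i|)\le R^{\mathbb R}(A).\tag{3.3}$$
Together with (3.2) and the log-concavity of $s_k$, this yields
$$|\lambda_1\cdots\lambda_k|\le\bar r_k^{\mathbb R}(A)\le\bar r_k^{\mathbb C}(A)\le s_k(A).\tag{3.4}$$
For normal $A$ these are equalities. We then recover the formula of [2], even when $k$ separates a conjugate pair of eigenvalues.

Iterating a one-step macro model $p$ times multiplies its degeneracy emergence by $p$. We compare this with the optimum at lag $p$.

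**Definition 3.2** (Temporal gain). For $1\le k\le n$, the temporal gain is
$$\mathcal G_k^{\mathbb F}(A,p)=\frac1k\ln\frac{\bar r_k^{\mathbb F}(A^p)}{\bar r_k^{\mathbb F}(A)^p}.$$

The micro terms cancel, and the gain does not depend on $\Sigma$ or $\eta$.

### 3.3 Some bounds related to temporal gain

The first two lemmas concern complex strategies and are proved in Appendix A. They bound the same ratio of determinants from opposite sides.

**Lemma 3.1.** Let $A\in\mathbb C^{n\times n}$ be invertible and let $F>0$. Put
$$K=F^{-1/2}\big(F^{1/2}AFA^*F^{1/2}\big)^{1/2}F^{-1/2},\qquad K'=A^*K^{-1}A.$$
Then $\det(I+FK)=\det(I+FK')\le R^{\mathbb C}(A)\det(I+F)$.

For $\kappa>0$, let $h(\kappa)$ be the point of $[1/4,4]$ nearest to $1/\kappa$.

**Lemma 3.2.** For each integer $m\ge2$ there is a continuous map $(K,K')\mapsto F$ from pairs of positive definite $n\times n$ matrices into
$$\mathcal F_m=\{F=F^*:(m+2)^{-1}I\le F\le mI\}$$
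such that, with $H=h(K)$ and $c_m=(1-1/m)^n(1+3/m)^{-2n}$,
$$\frac{\det(I+FK)\det(I+FK')}{\det(I+F)^2}\ge c_m\,S(HK)\,S(H^{-1/2}K'H^{-1/2}).$$

Lemma 3.1 uses complex eigenvectors. For real strategies we use random perturbations instead. The next two lemmas are proved in Appendix B.

**Lemma 3.3.** For real $n\times n$ matrices $A$ and $E$,
$$R^{\mathbb R}(A+E)\le R^{\mathbb R}(A)\det(I+3|E|).$$

**Lemma 3.4.** Let $Z=t\,g_1^{-1}g_2$, where $t$ is a standard Cauchy variable and $g_1,g_2$ are $k\times k$ matrices of real standard Gaussians, all independent.

1. For every $T\in\mathbb C^{k\times k}$, we have $\mathbb E\ln|\det(I+ZT)|\ge\ln\det(I+|T|)$.
2. For $0<\tau\le1/2$, we have $\mathbb E\ln\det(I+\tau|Z|)\le C_1k\tau\ln^2(1/\tau)$, where $C_1$ is an absolute constant.

### 3.4 Maximal temporal gain

#### 3.4.1 Complex strategies

The next theorem says that, after a bounded change of metric, no volume expands by more than the largest macro determinant. When $R^{\mathbb C}(A)=1$, which means $w(A)\le1$, it follows from the Okubo–Ando theorem with a better constant. The factorization in the proof is modelled on Ando's description of that case [10].

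**Theorem 3.1** (Determinantal similarity theorem). For every invertible $A\in\mathbb C^{n\times n}$ there is a Hermitian $H$ with $\frac14I\le H\le4I$ such that
$$S(H^{1/2}AH^{-1/2})\le R^{\mathbb C}(A).$$

*Proof.* Compose the map $F\mapsto(K,K')$ of Lemma 3.1 with the map of Lemma 3.2. The result is a continuous self-map of the compact convex set $\mathcal F_m$. By Brouwer's theorem it has a fixed point. At that point both lemmas apply, so with $H=h(K)$,
$$c_m\,S(HK)\,S(H^{-1/2}K'H^{-1/2})\le R^{\mathbb C}(A)^2.$$
The polar decomposition of $K^{-1/2}A$ gives $A=K^{1/2}UK'^{1/2}$ with $U$ unitary. Since $H$ commutes with $K$,
$$S(H^{1/2}AH^{-1/2})^2\le S(H^{1/2}K^{1/2})^2\,S(K'^{1/2}H^{-1/2})^2=S(HK)\,S(H^{-1/2}K'H^{-1/2}).$$
Let $m\to\infty$. Then $c_m\to1$, and the matrices $H$ have a convergent subsequence because they lie between $\frac14I$ and $4I$. ∎

**Theorem 3.2** (Bounded temporal gain). For every invertible $A$, every $1\le k\le n$ and every $p\ge1$,
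$$s_k(A^p)\le4^k\,\bar r_k^{\mathbb C}(A)^p,\qquad \mathcal G_k^{\mathbb C}(A,p)\le\ln\frac{17}8.$$

*Proof.* Take $H$ from Theorem 3.1 and put $\tilde A=H^{1/2}AH^{-1/2}$. Since $A^p=H^{-1/2}\tilde A^pH^{1/2}$ and $\|H^{\pm1/2}\|\le2$, we have $s_k(A^p)\le4^kR^{\mathbb C}(A)^p$.

If $X$ has $k$ orthonormal columns, then (2.2) and the concavity of $\ln\det$ give
$$\begin{aligned}|\det X^*A^pX|&\le S(\tilde A)^p\big(\det X^*H^{-1}X\,\det X^*HX\big)^{1/2}\\&\le S(\tilde A)^p\det\Big(X^*\frac{H+H^{-1}}2X\Big)\le\Big(\frac{17}8\Big)^kR^{\mathbb C}(A)^p.\end{aligned}$$
Apply both estimates to $\beta A$ and use (3.2). We obtain the first claim, and also $r_k^{\mathbb C}(A^p)\le(17/8)^k\bar r_k^{\mathbb C}(A)^p$ for $0\le k\le n$. The right side is log-concave in $k$, so it bounds $\bar r_k^{\mathbb C}(A^p)$ as well. ∎

By (2.2), the bound on $s_k$ also covers an observer who uses different orthonormal strategies at times $t$ and $t+p$.

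**Corollary 3.1** (Two real copies). For every invertible real $A$, every $1\le k\le2n$ and every $p\ge1$, we have $\mathcal G_k^{\mathbb R}(A\oplus A,p)\le\ln(17/8)$.

*Proof.* By Theorem 3.1 and (2.1),
$$S(\tilde A\oplus\tilde A)=S(\tilde A)^2\le R^{\mathbb C}(A)^2\le R^{\mathbb R}(A\oplus A).$$
Repeat the preceding proof with $H\oplus H$ and real $X$. ∎

#### 3.4.2 Real strategies on one copy

The next proof combines averaging over roots of unity, as in Pearcy's proof of Berger's inequality [6], with perturbation by a ratio of Gaussian matrices. The latter idea comes from Haagerup and Schultz [11].

**Theorem 3.3** (Temporal gain of real strategies). There is an absolute constant $C$ such that, for every invertible real $A$, every $1\le k\le n$ and every $p\ge2$,
$$s_k(A^p)\le(C\ln^2p)^k\,\bar r_k^{\mathbb R}(A)^p,\qquad \mathcal G_k^{\mathbb R}(A,p)\le2\ln\ln p+\ln C.$$

*Proof.* Choose real $X,Y$ with $k$ orthonormal columns such that $|\det Y^TA^pX|=s_k(A^p)$. Put
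$$\Theta(z)=Y^T(I-zA)^{-1}X,\qquad \Psi(\zeta)=Y^TA^p(I-\zeta A^p)^{-1}X.$$
Let $u=\ln^2(10p)$ and $\tau=1/(pu)$. Angle brackets denote the mean over the unit circle, where we ignore the finitely many poles.

(1) *Reduction to one step.* We have
$$\zeta\Psi(\zeta)=\frac1p\sum_{z^p=\zeta}\Theta(z)-Y^TX,\qquad \det(I-\zeta A^p)=\prod_{z^p=\zeta}\det(I-zA).$$
The Rotfel'd–Seiler–Simon inequality [12] states that $\det(I+|T_1+T_2|)\le\det(I+|T_1|)\det(I+|T_2|)$. Applying it to $\zeta\Psi/u$ gives, for $|\zeta|=1$,
$$|\det\Psi(\zeta)|\le(1+u)^k\prod_{z^p=\zeta}\det(I+\tau|\Theta(z)|).$$
The function
$$q(\zeta)=\det(I-\zeta A^p)\det\Psi(\zeta)=\det\begin{pmatrix}I-\zeta A^p&X\\-Y^TA^p&0\end{pmatrix}$$
is a polynomial with $|q(0)|=s_k(A^p)$. Since $\ln|q(0)|\le\langle\ln|q|\rangle$,
$$\ln s_k(A^p)\le k\ln(1+u)+p\,\big\langle\ln|\det(I-zA)|+\ln\det(I+\tau|\Theta(z)|)\big\rangle.\tag{3.5}$$

(2) *The one-step estimate.* Take $Z$ from Lemma 3.4 and set $A_Z=A+\tau XZY^T$. Then
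$$\det(I-zA_Z)=\det(I-zA)\det(I-z\tau Z\Theta(z)).$$
By Lemma 3.4(1), the mean in (3.5) is at most $\mathbb E\langle\ln|\det(I-zA_Z)|\rangle$. The two averages may be exchanged because the integrand is at most the integrable variable $n\ln(1+\|A_Z\|)$.

Jensen's formula, (3.3) and Lemma 3.3 give
$$\langle\ln|\det(I-zA_Z)|\rangle=\sum_i\ln\max(1,|\lambda_i(A_Z)|)\le\ln R^{\mathbb R}(A)+\ln\det(I+3\tau|Z|).$$
We have $3\tau\le1/2$ and $\ln^2(1/3\tau)\le\ln^2(pu)\le4u$. Lemma 3.4(2) therefore turns (3.5) into
$$\ln s_k(A^p)\le p\ln R^{\mathbb R}(A)+k\ln(1+u)+12C_1k.$$
Apply this to $\beta A$ and use (3.2) to get the first claim. The second follows from (3.4). ∎

### 3.5 The conditions for positive temporal gain

By (3.4), the gain is zero when $A$ is normal. Since $\bar r_1^{\mathbb C}=w$, Berger's inequality gives $\mathcal G_1^{\mathbb C}\le0$. A positive complex gain thus requires a non-normal system and at least two macro variables. Two are enough.

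**Theorem 3.4** (Failure of the power inequality). For every $p\ge2$ there is an invertible real matrix $A$ of order $p+3$ with
$$r_2^{\mathbb R}(A^p)>R^{\mathbb C}(A)^p.$$
Consequently $r_2^{\mathbb F}(A^p)>r_2^{\mathbb F}(A)^p$ and $\mathcal G_2^{\mathbb F}(A,p)>0$ for both fields.

The matrix is given in Section 4.3, and the proof is in Appendix C.

## 4 Results

We examine three systems, each of which limits how far the preceding bounds can be improved.

### 4.1 Elliptic rotation

For $\alpha\ge1$ and $\gamma=(\alpha-1/\alpha)/2$, let
$$A=\cos\theta\,I+\sin\theta\begin{pmatrix}0&\alpha\\-1/\alpha&0\end{pmatrix}.$$
Then $\det A=1$, and $A^p$ is obtained by replacing $\theta$ with $p\theta$. Taking symmetric parts gives $r_1^{\mathbb R}(A^p)=|\cos p\theta|+\gamma|\sin p\theta|$.

Choose $\theta=\frac\pi2-\frac\pi{4p}$ and $\gamma=\tan(\theta/2)$. Then $r_0^{\mathbb R}(A)=r_1^{\mathbb R}(A)=r_2^{\mathbb R}(A)=1$, and for $p\ge2$
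$$\mathcal G_1^{\mathbb R}(A,p)=\ln\frac{1+\gamma}{\sqrt2}.$$
This exceeds $0.16$ for every $p\ge2$ and tends to $\frac12\ln2$. The largest real gain is therefore bounded away from zero.

### 4.2 Delay line

For $p\ge2$, let $J$ be Crabb's matrix [13]. It shifts a basis $e_0\to e_1\to\dots\to e_p\to0$, and its $p$ weights are $\sqrt2,1,\dots,1,\sqrt2$. The arithmetic–geometric mean inequality gives $w(J)\le1$, while $J^p=2e_pe_0^T$.

A direct sum $A$ of $k$ copies has $r_j^{\mathbb C}(A)\le1$ for all $j$, and $s_k(A^p)=2^k$. Small perturbations make $A$ invertible. Hence the constant $4$ in Theorem 3.2 cannot be replaced by any number below $2$, for any $k$ and any $p\ge2$.

### 4.3 A slow oscillator beside a delay line

For small $a>0$ and $\epsilon=a^2/3$, put
$$Q=\begin{pmatrix}1&-a\\a&1-2a^2\end{pmatrix},\qquad N=(1-\epsilon)J-\epsilon I,\qquad A=Q^{-1}\oplus N.\tag{4.1}$$
Let $b=\det Q^{-1}=(1-a^2)^{-1}$. Appendix C shows that, for fixed $p$ and $a\to0$,
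$$R^{\mathbb C}(A)\le b\,\big(1+O(a^3)\big),\qquad r_2^{\mathbb R}(A^p)\ge b^p\Big(1+\frac{a^2}{42}+O(a^3)\Big).\tag{4.2}$$
The gain is unchanged when $A$ is rescaled, so the system can also be made stable.

The intuition is aliasing. A macro variable benefits from mixing the two subsystems only if their phases advance at nearly the same rate. The oscillator has frequency near $0$, where the delay line is most strongly damped. At lag $p$, the frequencies $2\pi j/p$ become indistinguishable. The oscillator can then be mixed with less damped modes of the line.

## 5 Discussion

### 5.1 The eigenvalue formula as a limit

Gelfand's formula for the compound matrix gives $s_k(A^p)^{1/p}\to|\lambda_1\cdots\lambda_k|$. By (3.4), $\bar r_k^{\mathbb F}(A^p)^{1/p}$ has the same limit. The eigenvalue formula of [2] thus gives the degeneracy emergence per step at infinite lag, for every invertible $A$. This limit says nothing uniform about finite lags, since transients can be arbitrarily long. Theorems 3.2 and 3.3 control the gain throughout those transients.

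### 5.2 What remains open

For one real copy, the supremum of the gain at lag $p$ lies between a positive constant and $2\ln\ln p+O(1)$. We have not decided whether it is bounded.

For complex strategies, the best constant in the singular value bound lies between $2$ and $4$. We have not proved that bound with $r_k^{\mathbb C}$ in place of $\bar r_k^{\mathbb C}$, except where the two coincide. The positive gain in Theorem 3.4 is small, and we claim no lower bound for it that is uniform in $p$.

## 6 Conclusion

Optimizing a coarse-graining does not commute with lengthening the time step. At every lag $p\ge2$, some system has a two-variable macro model whose determinant exceeds that of every iterated one-step model. With the macro dimension prescribed on average, the advantage per variable is nevertheless small. It is at most $\ln(17/8)$, about $1.09$ bits, for complex strategies or two real copies, and at most doubly logarithmic in the lag for one real copy. In this sense, the one-step optimum bounds causal emergence at all longer time scales.

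## Appendix A. Bounds for complex strategies

**Proof of Lemma 3.1.** Write $F^{1/2}AF^{1/2}=PV$ with $P>0$ and $V$ unitary. The definitions give
$$F^{1/2}KF^{1/2}=P,\qquad F^{1/2}K'F^{1/2}=(PV)^*P^{-1}(PV)=V^*PV.$$
Both determinants in the statement therefore equal $\det(I+P)$.

Choose an orthonormal eigenbasis of $V$. For $\mathcal I\subseteq\{1,\dots,n\}$, let $V_{\mathcal I}$ have the corresponding eigenvectors as columns, and put $Y=F^{1/2}V_{\mathcal I}$. Then $Y^*AY$ is $V_{\mathcal I}^*PV_{\mathcal I}$ times a diagonal unitary matrix. By (2.2),
$$\det V_{\mathcal I}^*PV_{\mathcal I}=|\det Y^*AY|\le R^{\mathbb C}(A)\det V_{\mathcal I}^*FV_{\mathcal I}.$$
Summing these principal minors over all $\mathcal I$, including the empty set, gives $\det(I+P)\le R^{\mathbb C}(A)\det(I+F)$. ∎

**Proof of Lemma 3.2.** Let $\chi(s)=\min(1,\max(0,s-3))$ and $T=H^{-1/2}K'H^{-1/2}$. Define
$$F_0=H^{-1/2}T^mH^{-1/2},\qquad D=\chi(K)+\tfrac1mI,\qquad E=\chi(K^{-1})+\tfrac1mI,$$
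$$F=\big((F_0+D)^{-1}+E\big)^{-1}.$$
This is continuous in $(K,K')$, and $\frac1mI\le F^{-1}\le(m+2)I$. For $X\ge0$, put
$$\Phi(X)=\det\big(I+(F_0+D)(X+E)\big).$$
Then $\det(I+FX)=\Phi(X)/\Phi(0)$. The ratio to be estimated is therefore $\Phi(K)\Phi(K')/\Phi(I)^2$.

(1) *The factor $\Phi(K')$.* For $t>0$,
$$\frac{1+t^{m+1}}{1+t^m}\ge\Big(1-\frac1m\Big)\max(1,t).$$
For $t\le1$ this follows from $t^m(1-t)\le1/m$. The case $t\ge1$ follows by substituting $1/t$.

The function $\det(I+P_1P_2)$ is nondecreasing in each of the positive semidefinite matrices $P_1,P_2$. Also $\det(I+F_0H)=\det(I+T^m)$. Hence
$$\Phi(K')\ge\det(I+F_0K')=\det(I+T^{m+1})\ge\Big(1-\frac1m\Big)^nS(T)\det(I+F_0H).\tag{A.1}$$

(2) *Two scalar inequalities.* Diagonalize $K,H,D,E$ simultaneously. At any one index, call their entries $\kappa,h,d,e$, and put $\mu=\max(1,h\kappa)$. We claim that, with $\rho=(1+3/m)^{-2}$,
$$h(\kappa+e)\ge\rho\mu(1+e)^2,\qquad 1+d(\kappa+e)\ge\rho\mu\big(1+d(1+e)\big)^2.\tag{A.2}$$
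First omit the terms $1/m$ from $d$ and $e$, and take $\rho=1$. In each range below, one of the two inequalities is an equality and the other is shown.

| Range | $h$ | $\mu$ | $d$ | $e$ | Remaining inequality |
|---|---|---|---|---|---|
| $\kappa\le1/4$ | $4$ | $1$ | $0$ | $1$ | $4(\kappa+1)\ge4$ |
| $1/4\le\kappa\le1$ | $1/\kappa$ | $1$ | $0$ | $\chi(1/\kappa)$ | $1+e/\kappa\ge(1+e)^2$ |
| $1\le\kappa\le4$ | $1/\kappa$ | $1$ | $\chi(\kappa)$ | $0$ | $1+d\kappa\ge(1+d)^2$ |
| $\kappa\ge4$ | $1/4$ | $\kappa/4$ | $1$ | $0$ | $1+\kappa\ge\kappa$ |

The middle rows hold because $\chi(s)>0$ implies $s>3\ge2+\chi(s)$.

Now restore the terms $1/m$. The left sides of (A.2) increase. Since $d+e\le1$ in the table, each of $1+e$ and $1+d(1+e)$ increases by a factor of at most $1+3/m$. This proves (A.2).

(3) *The factor $\Phi(K)$.* Let $f_{\mathcal I}>0$ be the principal minors of $F_0$ in the same basis. For $X=\operatorname{diag}(x_i)$,
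$$\Phi(X)=\sum_{\mathcal I}f_{\mathcal I}\prod_{i\in\mathcal I}(x_i+e_i)\prod_{i\notin\mathcal I}\big(1+d_i(x_i+e_i)\big),\qquad \det(I+F_0H)=\sum_{\mathcal I}f_{\mathcal I}\prod_{i\in\mathcal I}h_i.$$
Apply the Cauchy–Schwarz inequality to these two sums with $X=K$, and then use (A.2) at each index. Since $\prod_i\mu_i=S(HK)$, we get
$$\Phi(K)\det(I+F_0H)\ge\rho^nS(HK)\,\Phi(I)^2.$$
Combining this with (A.1) proves the lemma. ∎

## Appendix B. Bounds for real strategies

**Proof of Lemma 3.3.** Write $R=R^{\mathbb R}$. This quantity is at least $1$ and does not increase under real compression.

We first show that $\|M\|\le3R(M)$ for every real square $M$. Compressing to the span of a leading pair of left and right singular vectors preserves the norm, so we may assume that $M$ has order at most $2$. Order $1$ is immediate. In order $2$, write
$$M=M_s+c\begin{pmatrix}0&1\\-1&0\end{pmatrix}$$
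with $M_s$ symmetric. Then $\|M_s\|=r_1^{\mathbb R}(M)\le R(M)$ and $c^2=\det M-\det M_s\le2R(M)^2$. Thus $\|M\|\le(1+\sqrt2)R(M)$.

For invertible $M$, Jacobi's identity for complementary minors gives $|\det M|\,R(M^{-1})=R(M)$. The bound just proved, applied to $M^{-1}$, yields $\|\operatorname{adj}M\|\le3R(M)$. By continuity this also holds for singular $M$.

Apply the identity $\det(M+xy^T)=\det M+y^T(\operatorname{adj}M)x$ to the compressions of $A+xy^T$. It gives
$$R(A+xy^T)\le(1+3\|x\|\|y\|)R(A).$$
Adding the terms of the singular value decomposition of $E$ one at a time proves the lemma. ∎

**Proof of Lemma 3.4.** (1) Fix $t$ and let $g=(g_1,g_2)$. Write
$$\begin{pmatrix}I\\tT\end{pmatrix}=V(I+t^2T^*T)^{1/2},\qquad V^*V=I.$$
Then
$$\ln|\det(I+ZT)|=\tfrac12\ln\det(I+t^2T^*T)+\ln|\det gV|-\ln|\det g_1|.$$
The Cauchy average of $\frac12\ln(1+t^2\sigma^2)$ is $\ln(1+\sigma)$. It therefore suffices to prove that $\mathbb E\ln|\det gV|\ge\mathbb E\ln|\det g_1|$.

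By Takagi's factorization, we may multiply $V$ on the right by a unitary matrix so that $V^TV=\operatorname{diag}(\cos2\theta_j)$ with $0\le\theta_j\le\pi/4$. The real and imaginary parts of the columns of $V$ are then mutually orthogonal. Hence the columns of $gV$ are independent. The $j$-th has the law of $\cos\theta_j\,\xi+i\sin\theta_j\,\xi'$, where $\xi,\xi'$ are independent real standard Gaussian vectors.

Condition on all columns except the $j$-th, and let $\ell$ be the vector of cofactors. The determinant is a centred Gaussian variable $y\in\mathbb C$ with
$$\mathbb E|y|^2=\|\ell\|^2,\qquad |\mathbb Ey^2|=\cos2\theta_j\,|\ell^T\ell|.$$
Let $\nu_1,\nu_2$ be its standard deviations along its principal axes. Polar coordinates give $\mathbb E\ln|y|=\ln(\nu_1+\nu_2)+\text{const}$, and
$$(\nu_1+\nu_2)^2=\mathbb E|y|^2+\sqrt{(\mathbb E|y|^2)^2-|\mathbb Ey^2|^2}.$$
So replacing $\theta_j$ by $0$ cannot increase $\mathbb E\ln|y|$. After doing this for every column, the matrix has the law of $g_1$.

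(2) Szarek's estimate [14] states that, for an absolute constant $C_0$, all $\delta>0$ and $1\le j\le k$,
$$\mathbb P\big(\sigma_{k+1-j}(g_1)\le\delta/\sqrt k\big)\le(C_0\delta/j)^{j^2}.$$
We also have $\sigma_j(g_1^{-1}g_2)\le\|g_2\|/\sigma_{k+1-j}(g_1)$. Given $g_2$, put $x=C_0\sqrt k\,\|g_2\|/s$. The expected number of singular values of $g_1^{-1}g_2$ above $s$ is then at most
$$\sum_j\min\big(1,(x/j)^{j^2}\big)\le x+\int_0^\infty\min(1,x^2/v^2)\,dv=3x.$$
This number is also at most $k$. By the standard bound $\mathbb E\|g_2\|\le2\sqrt k$, its unconditional expectation is at most $C_2k/(1+s)$, with $C_2$ absolute. Therefore, for $v>0$,
$$\mathbb E\ln\det(I+v|g_1^{-1}g_2|)\le C_2k\int_0^\infty\frac{v\,ds}{(1+vs)(1+s)}=C_2k\,\frac{v\ln v}{v-1}.$$
The last fraction is $O(v\ln(e/v))$ for $v\le1$ and $O(\ln(ev))$ for $v\ge1$. Put $v=\tau|t|$ and integrate against the Cauchy density. The range $|t|\le1/\tau$ contributes $O(k\tau\ln^2(1/\tau))$, and the rest contributes $O(k\tau)$. ∎

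## Appendix C. A system with positive temporal gain

**Proof of Theorem 3.4.** It suffices to prove (4.2) for the matrix (4.1) and then take $a$ small. Implied constants depend only on $p$. Write $B=Q^{-1}$.

For a unit vector $x\in\mathbb C^2$ with $|x_2|^2=q$,
$$|x^*Qx|^2\le(1-2a^2q)^2+4a^2q(1-q)=1-4a^2(1-a^2)q^2.$$
Thus $w(Q)\le1$. Since $\operatorname{adj}Q$ is orthogonally similar to $Q^T$, we get $w(B)\le b$. Also $w(N)\le1$. Finally, $Q^TQ=\operatorname{diag}(1+a^2,1-3a^2)+O(a^3)$, so $\|Q\|=1+a^2/2+O(a^3)$.

(1) *The one-step optimum.* Choose $X$ attaining $R^{\mathbb C}(A)$ with the least possible number $j$ of columns. If $j\le1$, then $R^{\mathbb C}(A)\le\max(1,w(A))\le b$. Suppose that $j\ge2$.

Every eigenvalue $\mu$ of $X^*AX$ has $|\mu|>1$. Otherwise we could place it last in a Schur triangularization and delete that column, contradicting minimality.

Write $\mu=qz_1+(1-q)z_2$, where $0\le q\le1$ and $z_1,z_2$ lie in the numerical ranges of $B$ and $N$. Then
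$$1<|\mu|^2=q|z_1|^2+(1-q)|z_2|^2-q(1-q)|z_1-z_2|^2.$$
It follows that $q>0$ and $|\mu-z_1|^2\le(1-q)|z_1-z_2|^2<b^2-1$. Since $z_1=1+O(a)$, we have $\mu=1+O(a)$.

Now $(A+\epsilon I)/(1-\epsilon)=B'\oplus J$, where $B'=(1+2\epsilon)B+O(a^3)$. The estimate on the eigenvalues gives
$$|\det X^*(B'\oplus J)X|=R^{\mathbb C}(A)\big(1+2j\epsilon+O(a^3)\big).\tag{C.1}$$
Moreover, $\|B'^{-1}\|=1-a^2/6+O(a^3)<1$.

For $2\times2$ matrices $M$, consider
$$f(M)=\det M\cdot\det X^*(M^{-1}\oplus J)X.$$
By the Cauchy–Binet formula, $f$ is a linear combination of $1$, the entries of $M$, and $\det M$. If $M$ is unitary, then $w(M^{-1}\oplus J)\le1$, so $|f(M)|\le1$. The maximum principle, applied to the two diagonal entries in a singular value decomposition, extends this bound to all $\|M\|\le1$.

Taking $M=B'^{-1}$ shows that the left side of (C.1) is at most $|\det B'|=b(1+4\epsilon+O(a^3))$. Since $j\ge2$, the first estimate in (4.2) follows.

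(2) *A strategy at lag $p$.* Put
$$t=(3p)^{-1/2},\qquad \tau=-\frac{pat}2,\qquad V=\Big(t\,\frac{e_p+e_0}{\sqrt2},\ \tau\,\frac{e_p-e_0}{\sqrt2}\Big),\qquad Y=\begin{pmatrix}I_2\\V\end{pmatrix}.$$
Then
$$\det Y^TY=(1+t^2)(1+\tau^2),\qquad \det Y^TA^pY=b^p\det(I+Q^pV^TN^pV).$$
The binomial theorem gives
$$Q^p=\begin{pmatrix}1-\binom p2a^2&-pa\\pa&1+O(a^2)\end{pmatrix}+O(a^3),\qquad N^p=(1-p\epsilon)J^p-p\epsilon J^{p-1}+O(a^4).$$
We have $(e_p+e_0)^TJ^{p-1}(e_p+e_0)=0$ because $p\ge2$. Since $\tau=O(a)$, it follows that
$$V^TN^pV=(1-p\epsilon)\begin{pmatrix}t\\\tau\end{pmatrix}\begin{pmatrix}t&-\tau\end{pmatrix}+O(a^3).$$
Consequently,
$$\begin{aligned}\det(I+Q^pV^TN^pV)-\det Y^TY&=-t^2a^2\Big(\binom p2+\frac p3\Big)-2pat\tau-(2+t^2)\tau^2+O(a^3)\\&=t^2a^2\Big(\frac p6-\frac{p^2t^2}4\Big)+O(a^3)=\frac{a^2}{36}+O(a^3).\end{aligned}$$
Divide by $\det Y^TY\le7/6+O(a^2)$ and use (2.2). This gives the second estimate in (4.2). ∎
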